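# The Price of Stale Weights: Tight Rates for Periodic Multi-Gradient Descent on Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient manipulation methods for multi-objective optimization (MOO) spend much of their time computing the weights that combine the objectives. PSMGD (Xu et al. 2025) recomputes these weights every $R$ iterations and averages them with momentum $\alpha$. Its analysis lets the step size and $1-\alpha$ vanish, and the resulting rates show no cost for reusing weights. We determine that cost when both are constant and gradients are exact.

On strongly convex objectives there is none. On smooth convex objectives it is governed by the age of the weights, $A=R/(1-\alpha)$: the worst-case stationarity after $T\ge A$ iterations is $\min\{A,\sqrt{T/A}\}/T$, up to a factor $O(1+(1-\alpha)\log R)$. This logarithm cannot be removed. The worst case over all $R$ and $\alpha$ is exactly $\Theta((\log T/T)^{2/3})$, although fresh weights and frozen weights both give $O(1/T)$. Three objectives in $\mathbb R^3$ already force a slowdown of $\sqrt A$. A one-line safeguard restores the rate $O(1/T)$ for every period.

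## 1 Introduction

A model trained on several tasks has several losses, and a step that lowers one may raise another. The underlying problem is
$$\min_{x\in\mathbb R^d}\ [f_1(x),\dots,f_S(x)].$$

Linear scalarization (LS) runs gradient descent on a fixed weighted sum, at one backpropagation (BP) per iteration. The multiple gradient descent algorithm (MGDA) chooses new weights at every iteration so that all losses decrease, at $S$ backpropagations per iteration. PSMGD (Xu et al. 2025) lies between the two. It solves the MGDA subproblem once every $R$ iterations and moves its weights a fraction $1-\alpha$ toward the solution.

Xu et al. prove rates whose order does not depend on $R$, and deduce a linear speedup in $R$. Their convex theorem takes the step size and $1-\alpha$ equal to $t^{-1/2}$, so the weight updates fade out. Their experiments keep the momentum constant. This suggests a question: *if the weights keep moving, how much does their staleness slow the method down?*

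One might expect a method between LS and MGDA to be no slower than both. We show that it can be polynomially slower, and we find the worst-case loss.

**Table 1.** Rates on smooth convex objectives.

| Method | Measure | Rate |
|---|---|---|
| LS | gradient norm | $O(1/T)$ |
| MGDA (Fliege, Vaz, and Vicente 2019) | weighted value gap | $O(1/T)$ |
| PSMGD, vanishing updates, noise allowed (Xu et al. 2025) | averaged weighted value gap | $O(T^{-1/2})$ |
| **PSMGD, constant parameters, $A\le T$** | last gradient norm | $\tilde\Theta(\min\{A,\sqrt{T/A}\}/T)$ |
| **PSMGD, worst $R$ and $\alpha$** | last gradient norm | $\Theta((\log T/T)^{2/3})$ |

Our contributions are as follows.

- We prove last-iterate rates for PSMGD with the full step size $1/L$, for every period and every constant momentum. The bounds do not depend on $S$ and need no bound on the gradients.
- We prove matching lower bounds in dimension at most four. They are tight up to constants whenever $(1-\alpha)\log R=O(1)$, and also at the worst period.
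- We show that skipping weight computations can increase the total number of them needed, and we give a safeguard that prevents this.

## 2 Related works

**1) Fresh weights.** MGDA goes back to Fliege and Svaiter (2000) and Désidéri (2012), and Fliege, Vaz, and Vicente (2019) established its rates. Hu, Ho, and Yu (2026) extend the convex $O(1/T)$ rate to any convex combination of gradients along which all objectives decrease. Stale weights need not have this property. Sampaio (2025) obtains oracle lower bounds by lifting single-objective instances, so those bounds do not reflect how the weights are updated.

**2) Stale weights.** Navon et al. (2022) tried infrequent weight updates as a practical speedup, and Zhou et al. (2022) used momentum on the weights to control stochastic bias. The closest work is Xu et al. (2025), who combine the two. Their convex bound allows noise, but it remains $O(T^{-1/2})$ when the noise is zero. Das et al. (2026) study how often to update weights in data mixing, which is a different problem. We know of no earlier lower bound on the cost of stale MGDA weights for convex objectives.

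**3) Tools.** The gradient norm is known to decrease along gradient descent on a smooth convex function (see Barzilai, Shamir, and Zamani 2025). We also borrow suffix averaging from Shamir and Zhang (2013), averaged affine minorants from the estimate sequences of Nesterov (2018), and smooth convex interpolation from Taylor, Hendrickx, and Glineur (2017).

## 3 The price of stale weights

### 3.1 Preliminaries of MOO

For $\lambda$ in the probability simplex, write $G(x,\lambda)=\sum_s\lambda_sf_s(x)$. Let $m(x)$ be the point of least norm in $\operatorname{conv}\{\nabla f_s(x)\}_{s}$. It is the unique point of this hull such that
$$\langle g,m(x)\rangle\ge\|m(x)\|^2\quad\text{for every $g$ in the hull.}\tag{1}$$

**Definition 1 (Pareto Stationarity).** A point $x$ is $\varepsilon$-Pareto stationary if $\|m(x)\|\le\varepsilon$.

### 3.2 A pedagogical example

*Setting.* Identify $\mathbb R^2$ with $\mathbb C$, with $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. For a small $h>0$, consider the three convex quadratics
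$$f_p(y,z)=\langle(1+\mathrm ihz)p,\,y\rangle+16h^2|y|^2+\tfrac14z^2,\qquad p\in\{4,\ 4e^{\pm2\pi\mathrm i/3}\},\tag{2}$$
on $\mathbb C\times\mathbb R$. Start from $(y,z)=(Z/h,Z)$, where $1\ll Z\ll1/h$. We describe the mechanism informally here and give the proof in Appendix A.5.

*Observation 1: The weights change slowly.* The MGDA direction is almost tangent to the circle $|y|=Z/h$. It also has a small $z$-component, of order $1/Z$. Progress toward stationarity comes from decreasing $z$.

*Observation 2: Stale weights keep the circular motion and lose the progress.* With frozen weights, the $z$-component halves at each step, while the tangential component persists. The method therefore progresses only just after a recomputation, and otherwise travels around the circle. Slowly changing weights are thus not always safe to reuse.

### 3.3 PSMGD with constant parameters

Fix a period $R\ge1$ and a momentum $\alpha\in[0,1)$.

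> **Algorithm 1** (PSMGD of Xu et al., with exact gradients). For $t=0,1,\dots$:
>
> 1. If $R$ divides $t$, find $\hat\lambda_t$ with $\nabla G(x_t,\hat\lambda_t)=m(x_t)$. Set $\lambda_t=\alpha\lambda_{t-R}+(1-\alpha)\hat\lambda_t$, with $\lambda_0=\hat\lambda_0$.
> 2. Otherwise set $\lambda_t=\lambda_{t-1}$.
> 3. Set $d_t=\nabla G(x_t,\lambda_t)$ and $x_{t+1}=x_t-d_t/L$.

MGDA is the case $R=1$, $\alpha=0$. With $H_n=\sum_{j=1}^n1/j$, define
$$A=\frac R{1-\alpha},\qquad \ell=1+(1-\alpha)H_R.$$
The vector $\lambda_t$ is a convex combination of the earlier solutions $\hat\lambda_{jR}$. Its coefficients $\pi_{t,j}$ decay geometrically, so the mean age of these solutions satisfies
$$\sum_j\pi_{t,j}(t-jR)\le R+\frac{R\alpha}{1-\alpha}=A.\tag{3}$$

### 3.4 Convergence analysis

**Assumption 1 (Smooth convex objectives).** Each $f_s$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded level sets).** If $f_s(x)\le f_s(x_0)$ for some $s$, then $\|x-x_0\|\le D$.

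Smaller constant step sizes are covered by increasing $L$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (General Convex Functions).** Under Assumptions 1 and 2, $\|d_t\|$ is nonincreasing, and for every $T\ge1$,
$$\|m(x_T)\|\le\|d_T\|\le C\,\frac{LD}T\,\min\Big\{\ell A,\ 1+\sqrt{\ell T/A}\Big\}.$$
Moreover, $G(x_T,\lambda_T)-\min_xG(x,\lambda_T)\le2D\|d_T\|$.

**Theorem 2 (Lower Bounds).** Fix $L,D,R,\alpha$ and $T=KR\ge A$. Each of the following holds on some instance satisfying Assumptions 1 and 2.

(a) With $K+1$ objectives on $\mathbb R^4$, for all $k\le K$,
$$\|m(x_{kR})\|\ge c\,\frac{LD}T\min\big\{A,\sqrt{T/A}\big\}.$$

(b) With three objectives on $\mathbb R^3$, for all $t\le T$,
$$\|m(x_t)\|\ge c\,\frac{LD}T\min\big\{\sqrt A,\sqrt{T/A}\big\}.$$

**Theorem 3 (The Logarithm Is Necessary).** Fix $L,D$, let $\alpha=0$, and let $R$ be sufficiently large. On some instance in $\mathbb R^3$ satisfying Assumptions 1 and 2,
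$$\|m(x_{kR})\|\ge c\,LD/R^2\quad\text{for all }k\le cR^2\log R.$$

**Corollary 4.** As $T\to\infty$, the supremum of $\|d_T\|/(LD)$ over all such instances and all $R,\alpha$ is $\Theta((\log T/T)^{2/3})$.

**Theorem 5 ($\mu$-Strongly Convex Functions).** If Assumption 1 holds and each $f_s$ is $\mu$-strongly convex, then $\|d_T\|\le(1-\mu/L)^T\|d_0\|$ for every $R$ and $\alpha$.

**Remark 1.** For $\alpha=0.9$ and $R\le16$, the range tuned by Xu et al., we have $\ell<1.4$. Theorems 1 and 2(a) then agree up to absolute constants. They also agree for $R=1$ and every $\alpha$, which is MGDA with momentum on the weights.

We next count backpropagations as Xu et al. do. An iteration that recomputes the weights costs $S$, and any other iteration costs one.

**Corollary 6 (BP Complexity).** Let $N=LD/\varepsilon$ be large, and stop at the first recomputation that finds an $\varepsilon$-Pareto stationary point.

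(a) MGDA needs $O(N)$ weight computations. In the worst case, PSMGD needs $\Omega(N)$ whenever $A\le\sqrt N$. It needs $\Omega(N\log N)$ for $\alpha=0$ and some $R=\Theta(\sqrt N)$.

(b) For every $S\ge3$, $R$ and $\alpha$, and all sufficiently small $\varepsilon$, PSMGD needs at least $c\sqrt S\,N$ backpropagations in the worst case.

**Remark 2.** Theorem 5 confirms the linear speedup in $R$, up to $R\approx S$, for strongly convex objectives. Corollary 6 shows that it fails for convex ones. This is consistent with Xu et al., whose $\varepsilon^{-2}$ bound is large enough to absorb the loss.

The loss can be avoided by rejecting updates that gain too little.

**Proposition 7 (Safeguard).** Let $\alpha=0$ and $\delta\in(0,1)$. At each recomputation with $t>0$, accept $\hat\lambda_t$ only if $\|m(x_t)\|\le(1-\delta)\|\nabla G(x_t,\lambda_{t-1})\|$, and otherwise keep the old weights. Under Assumptions 1 and 2, for every $R$,
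$$\|d_T\|\le\frac{2LD}{\delta T}.$$
At every recomputation, the direction satisfies $\|d_t-m(x_t)\|^2\le2\delta\|d_t\|^2$.

## 4 Conclusion

With exact gradients, stale weights cost nothing on strongly convex objectives. On convex objectives they cost a factor $\min\{A,\sqrt{T/A}\}$, up to a logarithm that is attained at the worst period.

Three questions remain open. We do not know the exact logarithmic factor for every choice of parameters. For a fixed $S\ge3$ and $T\to\infty$, we place the loss only between $\sqrt A$ and $\ell A$. Finally, our upper bounds do not cover gradient noise or non-convex objectives.

## Appendix A: Proof

### A.1 Notation

Rescaling the variable and the objectives preserves $\|d_t\|/(LD)$ and $\|m(x_t)\|/(LD)$. We therefore take $L=1$, and the lower bounds may use any convenient $D$. Put $\gamma=1-\alpha$.

We use the standard inequality for a convex 1-smooth function $\phi$ (Nesterov 2018, Theorem 2.1.5):
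$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2.\tag{4}$$

In A.2 and A.3, period $k$ is described by
$$X_k=x_{kR},\quad\phi_k=G(\cdot,\lambda_{kR}),\quad u_k=d_{kR},\quad v_k=\|u_k\|,\quad m_k=m(X_k),$$
$$b_k=(X_k-X_{k+1})/R,\qquad\delta_k=v_k^2-v_{k+1}^2.$$

The upper bound rests on one idea. A trajectory that loses little speed must be nearly straight, and a nearly straight trajectory cannot stay in a ball for long.

### A.2 Auxiliary Lemmas

**Lemma A.1.** Let $\phi$ be convex and 1-smooth, with $g_j=\nabla\phi(x_j)$ and $x_{j+1}=x_j-g_j$. Then $\|g_j\|$ is nonincreasing. For $n\ge1$ and $b=(x_0-x_n)/n$,
$$\phi(x_0)-\phi(x_n)\ge n\|g_n\|^2,\qquad\|g_n\|\le\|b\|,\qquad\|b-g_n\|^2\le H_n(\|g_0\|^2-\|g_n\|^2).$$

*Proof.* Put $\psi_j=\phi(x_j)-\frac12\|g_j\|^2$. Then (4) reads $\psi_l\ge\psi_j+\langle g_j,x_{l+1}-x_{j+1}\rangle$. In particular $\psi_{j-1}-\psi_j\ge\|g_j\|^2$. Hence, for $a<l$,
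$$\sum_{j=a+1}^l\|g_j\|^2\le\psi_a-\psi_l\le\Big\langle g_a,\sum_{j=a+1}^lg_j\Big\rangle.\tag{5}$$
The case $l=a+1$ gives $\|g_{a+1}\|\le\|g_a\|$. With convexity it also gives $\phi(x_a)-\phi(x_{a+1})\ge\langle g_{a+1},g_a\rangle\ge\|g_{a+1}\|^2$, which proves the first inequality.

For $a<n$, let $\bar g_a$ and $Q_a$ be the averages of $g_j$ and $\|g_j\|^2$ over $a\le j<n$. Set $\bar g_n=g_n$ and $Q_n=\|g_n\|^2$. For $a<n$, (5) gives
$$\langle g_a,\bar g_{a+1}\rangle\ge Q_{a+1}\ge\|\bar g_{a+1}\|^2,$$
and so $\|g_a-\bar g_{a+1}\|^2\le\|g_a\|^2-Q_{a+1}$. We also have
$$\bar g_a-\bar g_{a+1}=\frac{g_a-\bar g_{a+1}}{n-a},\qquad Q_a-Q_{a+1}=\frac{\|g_a\|^2-Q_{a+1}}{n-a}.$$
It follows that $\|\bar g_a\|\ge\|\bar g_{a+1}\|$ and $\|\bar g_a-\bar g_{a+1}\|^2\le(Q_a-Q_{a+1})/(n-a)$. Since $b=\bar g_0$, the former gives the second inequality. The latter gives the third, by Cauchy–Schwarz and $Q_0\le\|g_0\|^2$. ∎

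**Lemma A.2.** The norm $\|d_t\|$ is nonincreasing, and
$$\|b_k-m_{k+1}\|^2\le\ell\delta_k/\gamma,\qquad v_k^2-\|m_{k+1}\|^2\le\delta_k/\gamma.\tag{6}$$
Under Assumption 2, $\|x_t-x_0\|\le D$ for all $t$, whatever weights are used.

*Proof.* Let $g=\nabla\phi_k(X_{k+1})$, so that $u_{k+1}=\alpha g+\gamma m_{k+1}$. Convexity of the squared norm and (1) give
$$\|g\|^2-v_{k+1}^2\ge\gamma(\|g\|^2-\|m_{k+1}\|^2)\ge\gamma\|g-m_{k+1}\|^2.\tag{7}$$
With Lemma A.1, this proves monotonicity and the second bound in (6). It also gives
$$\|b_k-m_{k+1}\|\le\sqrt{H_R(v_k^2-\|g\|^2)}+\sqrt{(\|g\|^2-v_{k+1}^2)/\gamma}\le\sqrt{(H_R+1/\gamma)\delta_k},$$
which is the first bound.

For $\phi=G(\cdot,\lambda_t)$, smoothness and convexity give
$$\|x_{t+1}-x_0\|^2\le\|x_t-x_0\|^2-2(\phi(x_{t+1})-\phi(x_0)).$$
If $x_{t+1}$ were the first iterate outside the ball, Assumption 2 would give $\phi(x_{t+1})>\phi(x_0)$, contradicting this inequality. ∎

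**Lemma A.3 (Straightness).** Let $\Pi(\tau)=\min\{\ell A,\,1+\ell\tau/A\}$. For $a\ge0$ and $n\ge1$,
$$\Big\|\frac{X_a-X_{a+n}}{nR}-u_a\Big\|^2\le12\,\Pi(nR)\,(v_a^2-v_{a+n}^2).$$

*Proof.* We do not use the rule $\lambda_0=\hat\lambda_0$, so we may take $a=0$. Let $E=v_0^2-v_n^2$ and $\bar b=\frac1n\sum_{k<n}b_k$. We bound $\|\bar b-u_0\|$ in two ways.

**Bound I.** The function $B(x)=\phi_0(x)-\phi_0(X_0)-\langle u_0,x-X_0\rangle$ is convex, and (4) gives $\|\nabla B\|^2\le2B$. Let $U=\max_{k\le n}B(X_k)$.

For $k<n$, (6) gives $v_0^2-\|m_{k+1}\|^2\le E/\gamma$. Since $\nabla\phi_0(X_{k+1})$ lies in the hull of the gradients at $X_{k+1}$, (1) gives
$$\langle\nabla B(X_{k+1}),m_{k+1}\rangle\ge\langle m_{k+1}-u_0,m_{k+1}\rangle\ge\tfrac12\|m_{k+1}-u_0\|^2-\frac E{2\gamma}.$$
By convexity, $B(X_{k+1})-B(X_k)\le-R\langle\nabla B(X_{k+1}),b_k\rangle$. Replace $b_k$ by $m_{k+1}$, bound the error by (6), and sum. For every $j\le n$,
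$$B(X_j)+\frac R2\sum_{k<j}\|m_{k+1}-u_0\|^2\le\frac{nAE}2+R\sqrt{2U}\sqrt{\frac{n\ell E}\gamma}\le\frac U2+\frac32nR\ell AE.$$
Maximizing over $j$ gives $U\le3nR\ell AE$. Taking $j=n$ then gives $\frac1n\sum_{k<n}\|m_{k+1}-u_0\|^2\le6\ell AE$. Using (6) once more,
$$\|\bar b-u_0\|\le(1+\sqrt6)\sqrt{\ell AE}.$$

**Bound II.** Define affine functions $\Gamma_k\le\phi_k$ as follows. Let $\Gamma_0$ be the tangent of $\phi_0$ at $X_0$. Let $\Gamma_{k+1}$ be $\alpha\Gamma_k$ plus $\gamma$ times the tangent of $G(\cdot,\hat\lambda_{(k+1)R})$ at $X_{k+1}$. The slopes satisfy $p_0=u_0$ and $p_{k+1}=\alpha p_k+\gamma m_{k+1}$.

The gaps $e_k=(\phi_k-\Gamma_k)(X_k)$ are nonnegative, and $e_0=0$. By Lemma A.1 and (7),
$$e_{k+1}=\alpha(\phi_k-\Gamma_k)(X_{k+1})\le(\phi_k-\Gamma_k)(X_{k+1})\le e_k-Rv_{k+1}^2+R\langle p_k,b_k\rangle.$$
Thus $\sum_{k<n}\langle p_k,b_k\rangle\ge\sum_{k<n}v_{k+1}^2$.

Put $c_k=\|p_k\|^2-v_k^2$. Then $c_0=0$, and $c_{k+1}\le\alpha(c_k+\delta_k)$ because $\|m_{k+1}\|\le v_{k+1}$. Hence $\sum_{k<n}c_k\le\min\{n,\alpha/\gamma\}E$. Since $\|b_k\|\le v_k$,
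$$\sum_{k<n}\|p_k-b_k\|^2\le\sum_{k<n}(c_k+2\delta_k)\le\min\{3n,2/\gamma\}E.$$
Together with (6), this gives, for $k<n$,
$$\|p_k-u_0\|\le\gamma\sum_{j<n}\big(\|m_{j+1}-b_j\|+\|b_j-p_j\|\big)\le(1+\sqrt2)\sqrt{\ell\gamma nE}.$$
Therefore $\|\bar b-u_0\|\le\sqrt{3E}+(1+\sqrt2)\sqrt{\ell\gamma nE}$. As $\gamma n=nR/A$, squaring the two bounds proves the lemma. ∎

**Lemma A.4 (Confinement).** Let the $f_s$ be convex and $\frac34$-smooth, and run Algorithm 1 with step size 1. Suppose that $\|\nabla f_s(x_0)\|\le r$ for all $s$ and $\|x_t-x_0\|\le r$ for all $t\le T$. Then some instance satisfying Assumptions 1 and 2 with $L=1$ and $D=10r$ has the same gradients at $x_0,\dots,x_T$.

*Proof.* Add $\frac18(\|x-x_0\|-r)_+^2$ to each objective. This term is convex and $\frac14$-smooth. At distance $\rho>10r$ from $x_0$, each new objective exceeds its initial value by at least $\frac18(\rho-r)^2-r\rho>0$. ∎

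### A.3 Proof for General Convex Functions (Theorem 1)

If $T<R$, Lemma A.1 gives $\|d_T\|\le D/T$. Otherwise, by monotonicity, we may round $T$ down to a multiple $KR$, losing a factor of at most 2. Assume $v_K>0$ and put $N=D/v_K$. Lemma A.1 and (7) give $v_1\le D/R$.

Partition $\{1,\dots,K\}$ into the intervals $I_j=\{k:2^jv_K\le v_k<2^{j+1}v_K\}$, and put $N_j=2^{-j}N$. If $I_j$ is nonempty, then $N_j\ge R$, so $n=\lceil4N_j/R\rceil\le5N_j/R$. For $a\in I_j$,
$$\frac{\|X_a-X_{a+n}\|}{nR}\le\frac{2D}{nR}\le\frac{v_a}2.$$
Lemma A.3 and $\Pi(nR)\le5\Pi(N_j)$ now give
$$v_{a+n}^2\le\Big(1-\frac1{240\,\Pi(N_j)}\Big)v_a^2.$$
So the sequence leaves $I_j$ after $O(\Pi(N_j))$ blocks of $n$ periods, and $R|I_j|=O(N_j\Pi(N_j))$. Summing over $j$,
$$T=O(N\Pi(N))=O\big(\min\{\ell AN,\ N+\ell N^2/A\}\big).$$
Solving for $v_K=D/N$ gives the rate.

By Assumption 2, $G(\cdot,\lambda_T)$ has a minimizer within distance $D$ of $x_0$. The bound on the value gap follows from convexity. ∎

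### A.4 Proof for Many Objectives (Theorem 2(a))

**Construction.** Write $x=(y,z,w)\in\mathbb C\times\mathbb R\times\mathbb R$ and take $x_0=0$. Set
$$\beta=\tfrac14\sqrt{A/T},\qquad\omega=\tfrac1{32}\min\{\beta^2,\beta/A\},\qquad h=16\omega/\beta\le\beta/2,\qquad\nu=5\beta,$$
$$s(t)=t+A\big(1-(3/4)^t\big),\qquad v(t)=1-\frac{s(t)}{4T}.$$
Then $v$ is decreasing, with values in $[\frac12,1]$ on $[0,T]$. For $0\le j\le K$ and $\tau=jR$, define
$$\sigma_j(x)=z-z_\tau-h\langle\mathrm ie^{\mathrm i\omega\tau},y-y_\tau\rangle,$$
$$f_j(x)=\langle v(\tau)e^{\mathrm i\omega\tau},y\rangle+\beta z+\nu w+\tfrac18\sigma_j(x)^2+\tfrac18(w+\nu\tau)_+^2.$$
Here $(x_t)$ is the *reference run*, in which $\hat\lambda_{jR}$ is the $j$-th vertex of the simplex. The definition is not circular, since $x_{jR}$ depends only on $f_0,\dots,f_{j-1}$. Each $f_j$ is convex and $\frac12$-smooth. We show that Algorithm 1 must follow this run.

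**The reference run.** Only objectives with $jR\le t$ have weight at time $t$. By induction their last term vanishes at $x_t$, and $w_t=-\nu t$. Write $d_t=(P_t,\rho_t,\nu)$, where $\rho_t=\beta+\frac14\sum_j\pi_{t,j}\sigma_j(x_t)$. A gradient step replaces $\rho_t$ by
$$\tfrac34\rho_t+\tfrac h4\sum_j\pi_{t,j}\langle\mathrm ie^{\mathrm i\omega jR},P_t\rangle,\tag{8}$$
and a recomputation replaces $\rho$ by $\alpha\rho+\gamma\beta$.

We claim that $|\rho_t|\le\beta$ and $|P_t|\le2$. This holds at $t=0$. If it holds before time $t$, then (8) gives $|\rho_t|\le\beta$. Also, each earlier step changes every $\sigma_j$ by at most $2\beta$. By (3), the $\sigma_j$ terms therefore contribute at most $\frac h4\cdot2\beta A=8\omega A\le1$ to $|P_t|$. This proves the claim.

Using (3) again,
$$P_t=\bar v_te^{\mathrm i\omega t}+\xi_t,\qquad|\xi_t|\le9\omega A,\tag{9}$$
where $\bar v_t=\sum_j\pi_{t,j}v(jR)\in[\frac12,1]$ is nonincreasing. The sum in (8) is thus at most $10\omega A$ in absolute value, and
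$$|\rho_t|\le\beta(3/4)^t+10h\omega A+\gamma\beta\sum_{1\le j\le t/R}(3/4)^{t-jR}.$$

Let $\tau=jR<t=kR$ and $\vartheta=\omega(t-\tau)$. The last term above sums to at most $4\gamma\beta=4\beta R/A$ over each period. Hence
$$|z_t-z_\tau|\le\frac{4\beta}A(s(t)-s(\tau))+10h\omega A(t-\tau).$$

Put $c_n=1-\cos\omega n\ge0$, so that $\sin\omega n\ge(c_{n+1}-c_n)/\omega-\omega$. Summation by parts and the monotonicity of $\bar v$ give
$$\sum_{n<t-\tau}\bar v_{\tau+n}(c_{n+1}-c_n)\ge\tfrac12(1-\cos\vartheta).$$
By (9), it follows that
$$-h\langle\mathrm ie^{\mathrm i\omega\tau},y_t-y_\tau\rangle\ge\frac h{2\omega}(1-\cos\vartheta)-10h\omega A(t-\tau).$$
Since $20h\omega A\le\beta/A$ and $t-\tau\le s(t)-s(\tau)$, we obtain
$$\sigma_j(x_t)\ge\frac8\beta(1-\cos\vartheta)-\frac{5\beta}A(s(t)-s(\tau)).\tag{10}$$

**The subproblem.** At $t=kR$ we have $\nabla f_k(x_t)=(v(t)e^{\mathrm i\omega t},\beta,\nu)$. For $j\ne k$, with $\tau=jR$ and $\vartheta=\omega(t-\tau)$, let
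$$\begin{aligned}\Delta&=\langle\nabla f_j(x_t)-\nabla f_k(x_t),\nabla f_k(x_t)\rangle\\&=v(t)(v(\tau)-v(t))-v(t)v(\tau)(1-\cos\vartheta)+\eta\,\sigma_j(x_t)+\tfrac14\nu^2(\tau-t)_+,\end{aligned}$$
where $\eta=\frac14(\beta-hv(t)\sin\vartheta)\in[\beta/8,3\beta/8]$.

**Case I: $j<k$.** By (10), the cosine terms have a nonnegative sum, and
$$\Delta\ge\Big(\frac1{8T}-\frac{15\beta^2}{8A}\Big)(s(t)-s(\tau))>0.$$

**Case II: $j>k$.** Here $v(t)-v(\tau)\le5\beta^2(\tau-t)$, $1-\cos\vartheta\le\omega(\tau-t)$ and $|\sigma_j(x_t)|\le2\beta(\tau-t)$. Thus
$$\Delta\ge\big(\tfrac{25}4-5-\tfrac1{32}-\tfrac34\big)\beta^2(\tau-t)>0.$$

By (1), vertex $k$ is the unique solution of the subproblem. So Algorithm 1 follows the reference run, and $\|m(x_{kR})\|\ge\frac12$.

**The radius.** Summation by parts in (9) gives $|y_t|=O(1/\omega+\omega AT)$. The quantities $|z_t|$, $|w_t|$ and $\|\nabla f_j(x_0)\|$ are $O(1+\beta T)$. Both $\omega AT$ and $\beta T$ are at most $1/\omega$. Lemma A.4 therefore applies with $D=O(1/\omega)$. Finally, $\omega=\Theta(\min\{A,\sqrt{T/A}\}/T)$. ∎

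### A.5 Proof for Three Objectives (Theorem 2(b))

Let $c>0$ be a small absolute constant. The constants in $O(\cdot)$ below do not depend on it. Use the objectives (2) with
$$Z=c^{-1}\sqrt{T/A},\qquad h=c^2\min\{T^{-1/2},A^{-1}\},\qquad r=Z/h,\qquad x_0=(r,Z).$$
Note that $hZ\le c$. The objectives are $\frac34$-smooth. They are convex because $4h|z||y|\le16h^2|y|^2+z^2/4$.

Their weighted sums are the functions $f_p$ with $p$ in a triangle that contains the disc $|p|\le2$. The gradient of $f_p$ is $(P,\rho)$, where
$$P=(1+\mathrm ihz)p+32h^2y,\qquad\rho=z/2+h\langle\mathrm ip,y\rangle.$$
Let $\Omega=\{r/2\le|y|\le3r/2,\ Z/2\le z\le3Z/2\}$.

**The subproblem on $\Omega$.** Put $q=\mathrm ihy/(1-\mathrm ihz)$, so that $\langle y,q\rangle=-z|q|^2$. As $p$ ranges over $\mathbb C$, the gradient ranges bijectively over the plane
$$\rho+\langle P,q\rangle=\zeta,\qquad\zeta=z\big(\tfrac12-32h^2|q|^2\big).$$
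On $\Omega$ we have $|q|\in[2Z/5,3Z/2]$ and $\zeta\in[Z/5,3Z/4]$. The point of this plane nearest to the origin is
$$(\hat P,\hat\rho)=\frac{\zeta}{1+|q|^2}(q,1).$$
Its parameter satisfies $|\hat p|\le15/8+48c\le2$, so this point is $m(x)$. Consequently, on $\Omega$,
$$\|m(x)\|\ge\tfrac1{10},\qquad\hat\rho=O(1/Z),\qquad\langle y,\hat P\rangle=O(Z^2).$$
For every $p$ in the triangle we also have $P=O(1)$ and $\langle y,P\rangle=\langle y,p\rangle+O(Z^2)$. In particular, $\langle y,\hat p\rangle=O(Z^2)$.

**The run stays in $\Omega$.** Suppose that $x_0,\dots,x_t\in\Omega$ with $t<T$. A gradient step replaces $\rho$ by
$$\rho/2-h\langle\mathrm ip,P\rangle=\rho/2+O(h^2Z).$$
A recomputation replaces $\rho$ by $\alpha\rho+O(\gamma/Z)$. Summing this recursion gives
$$|z_{t+1}-Z|\le\sum_{l\le t}|\rho_l|=O\Big(\frac1Z+h^2ZT+\frac T{AZ}\Big)=O(c^2Z).$$

For $l\le t$, the parameter in use is $p_l=\sum_j\pi_{l,j}\hat p_{jR}$. Since $|y_l-y_{jR}|=O(l-jR)$, (3) gives $\langle y_l,p_l\rangle=O(Z^2+A)$. Each step therefore changes $|y|^2$ by $O(Z^2+A)$, and
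$$\big||y_{t+1}|^2-r^2\big|=O(TZ^2+TA)=O(c^4r^2).$$
For small $c$, these two estimates give $x_{t+1}\in\Omega$.

Thus $\|m(x_t)\|\ge\frac1{10}$ for all $t\le T$. The initial gradients have norm $O(Z)\le r$, so Lemma A.4 applies with radius $3r$. It remains to note that $r=c^{-3}T/\min\{\sqrt A,\sqrt{T/A}\}$. ∎

### A.6 Proof for the Logarithmic Factor (Theorem 3)

Write $H=H_R$ and $\tau_l=(H_R-H_{R-l})/H$ for $0\le l\le R$. The next lemma shows that the harmonic factor in Lemma A.1 can be attained.

**Lemma A.5.** Suppose that $g_0,\dots,g_R$ satisfy, for some $M>0$ and all $j<l$,
$$\|g_j-g_l\|^2\le M(\tau_l-\tau_j)^2,\qquad\|g_j\|^2-\|g_l\|^2\ge\frac{8M}H(\tau_l-\tau_j).$$
If $y_{l+1}=y_l-g_l$, then some convex $\frac12$-smooth function $\chi$ has $\nabla\chi(y_l)=g_l$ for $0\le l\le R$. Moreover, all gradients of $\chi$ lie in $\operatorname{conv}\{g_l\}$.

*Proof.* Put $Q_l=\|g_l\|^2$ and $F_l=-\sum_{n<l}Q_n-Q_l/4$. We first show that
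$$I_{nj}=F_n-F_j-\langle g_j,y_n-y_j\rangle-\|g_n-g_j\|^2\ge0.$$

**Case I: $n>j$.** Let $\eta_l=H_{R-j}-H_{R-l}$. Expanding,
$$\begin{aligned}I_{nj}&=\tfrac12\sum_{l=j+1}^{n-1}\big(Q_j-Q_l-\|g_j-g_l\|^2\big)+\tfrac14(Q_j-Q_n)-\|g_j-g_n\|^2\\&\ge\sum_{l=j+1}^n\big(\tfrac14(Q_j-Q_l)-\|g_j-g_l\|^2\big)\ge\frac M{H^2}\sum_{l=j+1}^n\eta_l(2-\eta_l).\end{aligned}$$
The $\eta_l$ increase, so the terms of the last sum change sign at most once, from positive to negative. It therefore suffices to check $n=R$. In that case $\sum\eta_l=R-j$, and
$$\sum\eta_l^2=\sum_{a,b=1}^{R-j}\frac1{\max\{a,b\}}\le2(R-j).$$

**Case II: $n<j$.** Expanding in the same way,
$$I_{nj}\ge\tfrac14\sum_{l=n}^{j-1}(Q_l-Q_j)-\|g_n-g_j\|^2\ge M\Big(\frac2H\sum_{l=n}^{j-1}(\tau_j-\tau_l)-(\tau_j-\tau_n)^2\Big).$$
This is nonnegative, because $\tau_{l+1}-\tau_l\le1/H$ implies $(\tau_j-\tau_l)^2-(\tau_j-\tau_{l+1})^2\le\frac2H(\tau_j-\tau_l)$.

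Now take the Moreau envelope
$$\chi(y)=\min_u\Big\{\max_j\big[F_j-Q_j+\langle g_j,u-y_j+2g_j\rangle\big]+\tfrac14\|y-u\|^2\Big\}.$$
It is convex and $\frac12$-smooth, and its gradients are subgradients of the maximum. The inequalities $I_{nj}\ge0$ say that piece $n$ is active at $u=y_n-2g_n$. Hence $\nabla\chi(y_n)=g_n$. ∎

**The trajectory.** Asymptotic notation now refers to $R\to\infty$. Set
$$\theta=3000/R,\qquad\kappa=16\theta^2/H,\qquad a=-\kappa+\mathrm i\theta,\qquad K=\lfloor1/(2\kappa)\rfloor,\qquad r=\frac R{|1-e^a|}\sim\frac R\theta.$$
For $0\le l<R$, define
$$g_{kR+l}=e^{a(k+\tau_l)},\qquad y_t=\frac1{1-e^a}\sum_{n=t}^{t+R-1}g_n.$$
Since $g_{t+R}=e^ag_t$, we have $y_{t+1}=y_t-g_t$.

Let $\nu=3r\kappa/R=o(\theta)$ and $\nu_k=\nu(2-k/K)$. Put $w_0=0$, and $w_{t+1}=w_t-\nu_k$ in period $k$. The intended run is $x_t=(y_t,w_t)\in\mathbb C\times\mathbb R$.

For $k\le K$, write $v_k=e^{-\kappa k}\ge0.6$, $Y_k=y_{kR}=e^{ak}Y_0$ and $n_k=Y_k/|Y_k|$. The mean of $\tau_0,\dots,\tau_{R-1}$ is at most $1/H$. So the mean of $g_0,\dots,g_{R-1}$ has real part at least $1-\theta^2/H$ and argument $o(\theta)$. Also, $\arg(1-e^a)=-\pi/2+\theta/2+o(\theta)$. Therefore
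$$|Y_k|\ge rv_k-r\kappa/16,\qquad\langle n_k,g_{kR}\rangle=v_k\theta\big(\tfrac12+o(1)\big).\tag{11}$$
For $j\le K$ and $jR\le t\le(j+1)R$, we have $r/2\le|y_t|\le rv_j$, and the angle between $y_t$ and $n_j$ is at most $2\theta$.

**The objectives.** Apply Lemma A.5 to $g_{jR},\dots,g_{(j+1)R}$ with $M=2\theta^2v_j^2$, and call the resulting function $\chi_j$.

Let $N(y)=|y|$ for $|y|\ge r/2$, and $N(y)=r/4+|y|^2/r$ otherwise. This function is convex, 1-Lipschitz and $(2/r)$-smooth. Let $\Psi$ satisfy $\Psi'(u)=\min\{u_+/16,R\}$. For $0\le j\le K$, define
$$h_j(y)=N(y)+\tfrac\theta8\big(N(y)-\langle n_j,y\rangle\big)-rv_j-r\theta^3,$$
$$f_j(y,w)=\chi_j(y)+\nu_jw+\Psi(h_j(y))+\Psi\big(h_j(y)+w_{(j+1)R}-w\big).$$
Each $f_j$ is convex, with smoothness constant at most $\frac12+\frac3{16}+o(1)\le\frac34$.

For $jR\le t\le(j+1)R$, we have $h_j(y_t)\le r\theta^3/4-r\theta^3<0$ and $w_t\ge w_{(j+1)R}$. Both arguments of $\Psi$ are then negative, so $\nabla f_j(x_t)=(g_t,\nu_j)$.

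**The subproblem.** It remains to show that, at $x_{kR}$,
$$\Delta=\langle\nabla f_j-\nabla f_k,\nabla f_k\rangle>0\quad\text{for all }j\ne k.$$
For $k=j+1$ we have $\Delta=\nu_k(\nu_j-\nu_k)>0$. Suppose now that $k<j$ or $k\ge j+2$, and put $\vartheta=(k-j)\theta$.

The gradient of $\chi_j$ is a convex combination of points $e^{a(j+\tau)}$ with $\tau\in[0,1]$. For these, $1-\cos(\vartheta-\tau\theta)\le2(1-\cos\vartheta)+\theta^2$. So the terms of $\Delta$ that do not involve $\Psi$ sum to at least
$$-\min\{3,\ 3\kappa|k-j|+\theta^2+2(1-\cos\vartheta)\}.\tag{12}$$

By (11) and $\theta^3\le\kappa/16$,
$$h_j(Y_k)\ge r(v_k-v_j)-\frac{r\kappa}8+\frac{r\theta}{16}(1-\cos\vartheta).$$
If $k<j$, then $v_k-v_j\ge\kappa|k-j|/2$. If $k\ge j+2$, then $v_k-v_j\ge-\kappa|k-j|$ and $w_{(j+1)R}-w_{kR}\ge\frac32r\kappa|k-j|$. In both cases, one of the two arguments of $\Psi$ is at least
$$\frac{r\kappa}4|k-j|+\frac{r\theta}{16}(1-\cos\vartheta).$$

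By (11), the gradient of each argument has inner product at least $v_k\theta(\frac38-o(1))\ge\theta/5$ with $\nabla f_k=(g_{kR},\nu_k)$. Since $\Psi'\ge0$, the two $\Psi$ terms contribute at least
$$\min\Big\{600,\ \frac{r\theta\kappa}{320}|k-j|+\frac{r\theta^2}{1280}(1-\cos\vartheta)\Big\}.$$
We have $r\theta\sim R$, $r\theta^2\to3000$ and $\theta^2=\kappa H/16=o(\kappa R)$. So this contribution strictly exceeds the loss in (12), and $\Delta>0$.

Thus Algorithm 1 follows the intended run, and $\|m(x_{kR})\|\ge0.6$ for all $k\le K=\Theta(R^2\log R)$. The run stays within $O(r)$ of $x_0$, and all gradients are $O(R)$. Lemma A.4 gives $D=O(r)=O(R^2)$. ∎

### A.7 Proof for Strongly Convex Functions (Theorem 5)

For fixed weights, the gradient step is a contraction with factor $1-\mu$. It maps the pair $(x_t,x_{t+1})$ to a pair whose difference is $\nabla G(x_{t+1},\lambda_t)$. Hence $\|\nabla G(x_{t+1},\lambda_t)\|\le(1-\mu)\|d_t\|$. By (7), a recomputation does not increase the norm. ∎

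### A.8 Proofs of the Remaining Statements

*Corollary 4.* We have $\min\{\ell A,\sqrt{\ell T/A}\}\le\ell^{2/3}T^{1/3}$, and $\ell\le2+\log T$ when $R\le T$. When $R>T$, Lemma A.1 gives $\|d_T\|\le D/T$. This proves the upper bound. For the lower bound, apply Theorem 3 with $R=\lceil C(T/\log T)^{1/3}\rceil$. For large $C$, its horizon exceeds $T$, and $\|d_t\|$ is nonincreasing. ∎

*Corollary 6.* For (a), the MGDA bound is Theorem 1 with $A=1$. The first lower bound is Theorem 2(a) with $K=\lfloor c'N/\gamma\rfloor$, and the second is Theorem 3 with $R=\lfloor c'\sqrt N\rfloor$, for a small constant $c'$.

For (b), pad the instance of Theorem 2(b) with copies of one objective, which does not change the run. For large $N$, at least $c'\sqrt A\,N\ge c'\sqrt R\,N$ iterations are needed. Each period costs $S+R-1\ge2\sqrt{R(S-1)}$ backpropagations. ∎

*Proposition 7.* Split $[0,T]$ at the accepted updates. By Lemmas A.1 and A.2, a stretch of length $n\ge1$ ends with gradient norm at most $2D/n$. If $j$ accepted updates follow it by time $T$, that norm is at least $(1-\delta)^{-j}\|d_T\|$. Summing the lengths gives
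$$T\|d_T\|\le2D\sum_{j\ge0}(1-\delta)^j=2D/\delta.$$
After an accepted update, $d_t=m(x_t)$. After a rejected one, (1) gives $\|d_t-m(x_t)\|^2\le\|d_t\|^2-\|m(x_t)\|^2\le2\delta\|d_t\|^2$. ∎
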